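# BEATING QUADRATIC TIME PER UPDATE: SUBLINEARLY MANY SIMPLEX ITERATIONS FOR SMOOTHED DYNAMIC OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic NETWORK SIMPLEX methods repair an optimal transport plan after a point moves or changes its weight. One iteration costs about linear time, so these methods beat a scan of the $n\times n$ cost matrix when an update needs far fewer than $n$ iterations. We ask which property of an instance governs this number. For uniformly random weights, we show that it is a distance in the optimal spanning tree. We then prove that slight noise makes this tree shallow, whatever the costs are. If an arbitrary cost matrix with entries in $[0,1]$ receives Gaussian noise of standard deviation $\sigma$, an update takes $\tilde O(n^{2/3}\sigma^{-1/3})$ expected iterations and $\tilde O(n^{5/3}\sigma^{-1/3})$ expected time. In fixed dimension with $\sigma=n^{-o(1)}$, the exponent of the iteration count is exactly $1/2$. Without the noise, or without the random weights, linearly many iterations can occur.

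## 1 INTRODUCTION

Optimal Transport (OT) compares two weighted point sets by the cheapest way of moving one onto the other (Peyré & Cuturi, 2019). Let the sources $\mathcal A=\{a_1,\dots,a_n\}$ and the sinks $\mathcal B=\{b_1,\dots,b_m\}$ carry probability vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$, where $m=\Theta(n)$. For a **cost matrix** $C=(c_{ij})$, the problem is

$$\min_{W\ge 0}\ \sum_{i,j}c_{ij}w_{ij}\qquad\text{s.t.}\qquad \sum_j w_{ij}=\alpha_i,\quad \sum_i w_{ij}=\beta_j. \tag{1}$$

When the data change, even a nearly linear-time static solver (van den Brand et al., 2021) reads all $\Theta(n^2)$ costs again. The NETWORK SIMPLEX method can instead resume from the previous optimal tree. Eppstein (2000) implemented an iteration in $O(\sqrt{nm})$ time. For dynamic OT, Xu & Ding (2024) gave a skip-list structure with expected linear time per iteration, and Anonymous (2026) proposed the deterministic BMD Tree.

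The advantage of these dynamic methods rests on the number of iterations being small. Xu & Ding assume this, and Anonymous (2026) measures averages of at most 200 iterations on 20,000 nodes. The available theory is far from these figures. Network pivoting can take exponentially many steps (Zadeh, 1973), and the smoothed bound for the closely related successive shortest path method is cubic in $n$ on dense graphs (Brunsch et al., 2015). We know of no earlier sublinear bound that covers arbitrary underlying costs.

### 1.1 OUR CONTRIBUTIONS

We ask: **what determines the number of iterations in an update, and can any cost matrix keep this number linear once it is slightly perturbed?** We study the two basic operations of dynamic OT. A *weight modification* shifts mass between two nodes on the same side, and a *position modification* replaces one row or column of $C$. For uniformly random weights, we prove three results.

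1. **Iterations measure tree distance.** The expected count is controlled by the distance between two nodes in the optimal tree. For position modifications, the relation is an exact identity (Lemma 3.1).
2. **Every perturbed cost matrix is easy.** An update takes $\tilde O(n^{2/3}\sigma^{-1/3})$ expected iterations (Theorem 3.5). The exact optimum is therefore maintained in truly subquadratic time whenever $\sigma\ge n^{-1+\varepsilon}$.
3. **A square-root law holds in fixed dimension.** For $\sigma=n^{-o(1)}$, we give matching upper and lower bounds $n^{1/2+o(1)}$ (Theorem 4.1).

**Why is a sublinear bound challenging?** A typical smoothed analysis shows that each iteration increases a bounded quantity by a non-negligible amount. Here the natural quantity is a difference of two dual variables. An iteration may increase it by only about $\sigma/n$, which suggests a bound of $n/\sigma$. To go below $n$, we must control the shape of the whole tree. We view it as a random spanning tree of an electrical network defined by the dual solution. This network is complicated, but its average effective resistance can be computed exactly, and the answer does not depend on the costs.

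## 2 PRELIMINARIES

Related work, including the origins of the tools we use, is discussed in Appendix A.

### 2.1 NOTATIONS AND PROPERTIES OF OT

Put $V=\mathcal A\cup\mathcal B$ and $N=n+m$. A spanning tree $T$ of the complete bipartite graph determines unique flows on its edges that satisfy the equalities in (1). It is *primal feasible* if these flows are nonnegative. It also determines potentials $h\in\mathbb R^V$, up to a common shift, through $h_{a_i}-h_{b_j}=c_{ij}$ on its edges. It is *dual feasible* if all reduced costs $c_{ij}-h_{a_i}+h_{b_j}$ are nonnegative. A tree with both properties always exists and is optimal.

Let $\mathcal T(C)$ be the set of dual feasible trees. We call $C$ *generic* if no cycle has alternating cost sum zero. We call the weights *uniform* if $\boldsymbol\alpha$ and $\boldsymbol\beta$ are independent uniformly random points of their probability simplices.

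**Proposition 2.1.** *Let $C$ be generic, let the weights be uniform, and put $M=\binom{N-2}{n-1}$. Each spanning tree is primal feasible with probability $1/M$, and on this event its flows are uniform on the probability simplex. Moreover, $|\mathcal T(C)|=M$, and the optimal tree $T_{ot}$ is almost surely unique and uniformly distributed on $\mathcal T(C)$.*

This is classical, and we recall the proof in Section B. We write $d(s,t)$ for distance and $\deg v$ for degree in $T_{ot}$. Statements about two sources also hold for two sinks, by transposing $C$.

### 2.2 NETWORK SIMPLEX METHOD

We use the dual iteration that Xu & Ding (2024) and Anonymous (2026, Algorithm 2) use for weight modifications. Move weight continuously from a source $s$ to a source $t$. The flows along the tree path from $s$ to $t$ alternately decrease and increase. If a decreasing flow reaches zero before the transfer is complete, delete its edge. Then insert the edge of least reduced cost from a source in the component of $t$ to a sink in the component of $s$. This exchange is one **iteration**, and it preserves optimality. We call the whole process a **sweep**.

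We also perform a position modification of $s$ by a sweep, whereas those papers use primal iterations. Create a node $t$ of weight zero at the new position, and attach it as a leaf to a sink minimizing $c_{tj}+h_{b_j}$. Sweep all the weight of $s$ to $t$, and discard $s$.

**Proposition 2.2.** *After $O(n^2)$ preprocessing, an iteration, or the insertion or removal of a leaf, takes $O(n\log n)$ arithmetic operations in the worst case.*

The structures cited in Section 1 aim at saving the logarithm. To remain self-contained, we prove this simpler bound in Section B.

### 2.3 THE SMOOTHED MODEL

**Definition 2.3 (Smoothed instance).** An adversary chooses $\bar C\in[0,1]^{n\times m}$. The cost matrix is $C=\bar C+\sigma Z$, where $Z$ has independent standard normal entries. The weights are uniform and independent of $Z$.

We assume $0<\sigma\le(\ln N)^{-1/2}$ for every instance considered. Larger noise reduces to this case by rescaling.

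The adversary chooses the nodes of an update, and any new row or column of $\bar C$, without seeing the randomness. New costs receive fresh noise. The amount moved in a weight modification may depend on the entire instance.

Our bounds apply to any update that starts from a smoothed instance. Position modifications preserve the model. So do weight modifications that swap two weights or redistribute their sum uniformly. The bounds therefore hold at every step of an arbitrarily long sequence of such updates.

## 3 THE ELECTRICAL NETWORK TECHNIQUE

Section 3.1 reduces the iteration count to a tree distance. Section 3.2 constructs the network that controls this distance, and Section 3.3 derives the update time.

### 3.1 THE OVERALL FRAMEWORK

**Lemma 3.1.** *Let the costs be generic and the weights uniform.*

*(a) Moving a source $s$ to a new position $t$ takes exactly*
$$\frac{N-1}{2n}\,\mathbb E[d^+(s,t)]-1$$
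*expected iterations. Here $d^+$ is distance in the optimal tree of the $(n+1)\times m$ instance that contains both $s$ and $t$ and has uniform weights.*

*(b) A weight modification between fixed sources $s$ and $t$ takes $O(\log N)\cdot\mathbb E[d(s,t)]$ expected iterations.*

The proof is in Section C. The idea is to merge $s$ and $t$ into one node. A sweep leaves the merged weights unchanged, and each iteration corresponds to a primal feasible tree of the merged instance. Proposition 2.1 then counts these trees.

### 3.2 THE CONSTRUCTION OF THE NETWORK

For an edge $e=(a_i,b_j)$, let $f_e$ be the density of $c_{ij}$, let $S_e(x)=\Pr[c_{ij}>x]$, and put $\nabla_eh=h_{a_i}-h_{b_j}$. Given potentials $h$, assign to $e$ the **conductance**
$$\lambda_e=f_e(\nabla_eh)\,/\,S_e(\nabla_eh).$$
Write $\pi_v=\sum_{e\ni v}\lambda_e$ and $\pi(V)=\sum_v\pi_v$, and let $R_{st}$ be the effective resistance between $s$ and $t$. The *random spanning tree* of a network takes the value $T$ with probability proportional to $\prod_{e\in T}\lambda_e$. Inside expectations, $h$ denotes the potentials of $T_{ot}$.

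**Lemma 3.2.** *In a smoothed instance, conditionally on $h$, the tree $T_{ot}$ is the random spanning tree of this network.*

**Lemma 3.3.** *In a smoothed instance, for distinct sources $s,t$ and every $D>0$,*
$$\mathbb E\big[R_{st}\,\mathbf 1\{|h_s-h_t|\le D\}\big]=2D\,\frac{n-1}{N-2}\le 2D. \tag{2}$$
*Furthermore, $\mathbb E[\pi(V)]=O(N\sqrt{\log N}/\sigma)$.*

Both lemmas are proved in Section D. Identity (2) is the key step: its right side involves neither $\bar C$ nor $\sigma$. It holds because fixing $h_s-h_t$ again merges $s$ and $t$, and all generic matrices of a given size have the same number of dual feasible trees.

The next lemma converts resistance into distance. Its proof, in Section E, adapts the third-moment argument of Lawler (1988).

**Lemma 3.4.** *In the random spanning tree of any connected network on $N$ nodes, the expected distance between $s$ and $t$ is at most $\big(N\,\pi(V)\,R_{st}\big)^{1/3}$.*

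### 3.3 COMPLEXITY ANALYSIS

**Theorem 3.5.** *In every smoothed instance, any two fixed nodes $s,t$ on the same side satisfy*
$$\mathbb E[d(s,t)]=O\big(n^{2/3}\sigma^{-1/3}\log^{1/6}n\big).$$
*The same bound holds for the expected number of iterations of a position modification. It holds for a weight modification with an extra factor $\log n$. Each operation restores the exact optimum in $\tilde O(n^{5/3}\sigma^{-1/3})$ expected time.*

*Proof.* Let $\mathcal G$ be the event that $\max_vh_v-\min_vh_v\le13$. With probability at least $1-N^{-6}$, all entries of $Z$ have absolute value at most $4\sqrt{\ln N}$, so all costs lie in $[-4,5]$. Suppose this holds.

Then $h_a-h_b\le5$ for every source $a$ and sink $b$, and $h_a-h_b\ge-4$ on tree edges. Comparing through a tree neighbor shows that potentials on the same side differ by at most $9$. Hence $h_a-h_b\ge-13$ for all $a,b$. We conclude that $\Pr[\mathcal G]\ge1-N^{-6}$.

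The event $\mathcal G$ depends only on $h$. Lemmas 3.2 and 3.4 and Hölder's inequality give
$$\mathbb E[d(s,t)]\le N^{-5}+\big(N\cdot\mathbb E[\pi(V)]\cdot\mathbb E[R_{st}\mathbf 1_{\mathcal G}]\big)^{1/3}.$$
Lemma 3.3 with $D=13$ yields the distance bound. The remaining claims follow from Lemma 3.1, averaged over $Z$, and Proposition 2.2. □

Inserting the nodes one at a time gives a static consequence, proved in Section C.

**Corollary 3.6.** *A smoothed instance can be solved from scratch with $\tilde O(n^{5/3}\sigma^{-1/3})$ expected iterations.*

## 4 FIXED DIMENSION AND LOWER BOUNDS

For geometric costs, we determine the exponent of $n$.

**Theorem 4.1.** *Fix $q$. Consider a smoothed instance whose sinks lie in $[0,1]^q$ and satisfy $|\bar c_{ij}-\bar c_{ij'}|\le\|b_j-b_{j'}\|_\infty$ for all $i,j,j'$.*

*(a) For all nodes $s,t$, we have $\mathbb E[d(s,t)]=O(\sqrt n\,\sigma^{-q-1})$.*

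*(b) For every sink $t$, we have $\frac1m\sum_{s\in\mathcal B}\mathbb E[d(s,t)]=\Omega(\sqrt n\,\sigma^{3q+7})$.*

Suppose $\sigma=n^{-o(1)}$. By Lemma 3.1, every update within this class takes at most $n^{1/2+o(1)}$ expected iterations. Moving a uniformly chosen sink to any prescribed position takes at least $n^{1/2-o(1)}$. The proof is in Section F.

Finally, neither source of randomness can simply be dropped from Theorem 3.5.

**Proposition 4.2.** *(a) Without noise, there is a position modification that takes $m-1$ expected iterations under uniform weights.*

*(b) For $\sigma\le1/(20\sqrt{\ln N})$, there are a matrix $\bar C$, deterministic weights of order $1/n$, and a weight modification after which any simplex method needs $n-1$ iterations with high probability.*

The examples are given in Section G.

## 5 CONCLUSION

Under uniformly random weights, the cost of a dynamic OT update is governed by a distance in the optimal tree, and slight noise makes this distance sublinear for every cost matrix. For arbitrary costs and $\sigma=n^{-o(1)}$, the worst-case exponent lies between $1/2$ and $2/3$, and we have not determined it. Our analysis also leaves open weights that are only slightly random, and position modifications performed by primal iterations.

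## REFERENCES

Anonymous. Beating the worst-case $O(n^2)$ per-iteration update time: A novel dynamic network simplex method for optimal transport. Submitted to ICLR 2027, 2026.

T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner. Smoothed analysis of the successive shortest path algorithm. arXiv:1501.05493, 2015.

S. Caracciolo, G. Sicuro, and A. Sportiello. Spanning trees in the assignment problem: Two theorems and two conjectures. arXiv:2608.22308, 2026.

K. Cornelissen and B. Manthey. Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. arXiv:1504.08251, 2015.

M. Dyer, A. Frieze, and C. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35, 1986.

D. Eppstein. Clustering for faster network simplex pivots. *Networks*, 35, 2000.

G. Lawler. Loop-erased self-avoiding random walk in two and three dimensions. *Journal of Statistical Physics*, 50, 1988.

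R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

P. Michaeli, A. Nachmias, and M. Shalev. The diameter of uniform spanning trees in high dimensions. arXiv:1911.12319, 2019.

G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11, 2019.

A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

D. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

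X. Xu and H. Ding. A novel skip orthogonal list for dynamic optimal transport problem. In *AAAI*, 2024.

N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5, 1973.

## A RELATED WORK

**Smoothed analysis.** The framework is due to Spielman & Teng (2004). For cost densities bounded by $\phi$, Brunsch et al. (2015) bound the expected number of shortest path augmentations by $O(|V||E|\phi)$. Cornelissen & Manthey (2015) prove smoothed lower bounds for NETWORK SIMPLEX. These works treat static problems with adversarial supplies, so their model is more general than ours in that respect. Proposition 4.2(b) shows that a sublinear bound per update is impossible with adversarial supplies.

**Optimal trees.** Proposition 2.1 restates the unimodularity of triangulations of a product of simplices (Postnikov, 2009, Section 12). Conditioning random costs on the optimal basis appears in Dyer et al. (1986). For the assignment problem with i.i.d. costs, Mordant (2026) expresses the density of the potentials through a directed tree polynomial in hazard rates. Lemma 3.2 uses the same change of variables, and we claim no novelty for that step. Caracciolo et al. (2026) conjecture a connection between planar assignment trees and uniform spanning trees.

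**Random spanning trees.** Lawler (1988) used third moments of escape probabilities to study loop-erased walks on lattices. Lemma 3.4 is a version of that argument for finite networks. Distances of order $\sqrt N$ are known for uniform spanning trees of high-dimensional graphs (Michaeli et al., 2019). The standard network facts used below can be found in Lyons & Peres (2016).

## B PROOFS OF PROPOSITIONS 2.1 AND 2.2

*Proof of Proposition 2.1.* Fix a spanning tree, and drop one coordinate from each of $\boldsymbol\alpha$, $\boldsymbol\beta$ and its flow vector. The affine map from flows to weights has integer coefficients. So does its inverse, since each flow is, up to sign, the net supply on one side of its edge. The map therefore preserves volume. The nonnegative flows have volume $1/(N-2)!$, and the weights have total volume $1/((n-1)!(m-1)!)$. This proves the first assertion.

Suppose that $T,T'\in\mathcal T(C)$ are primal feasible and that all flows of $T$ are positive. By complementary slackness, every edge of $T$ has reduced cost zero for the potentials of $T'$. By genericity, the edges of reduced cost zero contain no cycle, so $T=T'$.

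Almost surely no tree has a zero flow. Thus exactly one tree of $\mathcal T(C)$ is primal feasible, and each is so with probability $1/M$. □

*Proof of Proposition 2.2.* Flows are updated by traversing the tree. For reduced costs, we combine Euler tours, as in Xu & Ding (2024), with minima over pairs of clusters, as in Eppstein (2000).

Store the Euler tour of each component, with one loop per node, at the leaves of a balanced search tree. Each search-tree node $x$ represents a segment of the tour and stores the potential change $\Delta_x$ along it. For each pair $x,y$, store the minimum $Q[x,y]$ of $c_{ij}-h_{a_i}+h_{b_j}$ over source loops in $x$ and sink loops in $y$, together with a minimizer. Here each potential is measured from the start of its own segment.

If $x$ has children $x_1,x_2$, then
$$Q[x,y]=\min\{Q[x_1,y],\ Q[x_2,y]-\Delta_{x_1}\},$$
and a similar formula holds in the second argument. The $O(n)$ entries involving a new search-tree node can therefore be filled in $O(n)$ time. For a new leaf, we process the other argument bottom-up.

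A cut or link takes $O(1)$ splits and joins, which create $O(\log n)$ nodes. The entering edge is read from the entry for the two roots. □

## C PROOFS OF LEMMA 3.1 AND COROLLARY 3.6

*Proof of Lemma 3.1.* Work in an $n\times m$ instance containing both $s$ and $t$. Let $\omega$ be the weights obtained by merging them into one source of weight $\alpha_*=\alpha_s+\alpha_t$. We assume only that $\omega$ has a density. A full sweep fixes $\omega$ and increases $\alpha_t$ from $0$ to $\alpha_*$.

**Nondegeneracy.** Almost surely, no nonempty set of nodes avoiding $s$ and $t$ has net supply zero. Suppose that, at some point of the sweep, a spanning tree had two edges of zero flow, or one such edge off its $s$–$t$ path. Deleting them would leave a component avoiding $s$ and $t$ with net supply zero. Hence every tree has at most one zero flow at any point, and this flow changes at rate $\pm1$. In particular, $s$ is a leaf at the end of a full sweep.

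It follows that each tree is primal feasible either nowhere or on an interval of positive length. Its flows are positive inside the interval, and exactly one decreasing flow vanishes at the right end. By Section B, the intervals of different trees in $\mathcal T(C)$ have disjoint interiors.

Let $K$ be the number of these nonempty intervals. An entering edge has increasing flow, so each iteration passes to the next interval. A full sweep therefore takes $K-1$ iterations, and a partial sweep in either direction takes at most $K-1$.

**Counting.** For a decreasing edge $e$ of $T$, let $T_e$ be obtained from $T-e$ by merging $s$ and $t$. This is a spanning tree of the merged instance. The interval of $T$ is nonempty and ends with $e$ vanishing exactly when $T_e$ is primal feasible for $\omega$. Thus
$$K=\sum_{T\in\mathcal T(C)}\ \sum_{e\text{ decreasing in }T}\mathbf 1\{T_e\text{ is primal feasible for }\omega\}. \tag{3}$$
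Half of the edges on each $s$–$t$ path decrease, so (3) has $M\,\mathbb E[d(s,t)]/2$ terms. The analogue of $M$ for the merged instance is
$$M^\circ=\binom{N-3}{n-2}=M\,\frac{n-1}{N-2}.$$

**(a)** In a position modification, $\omega$ is the current weight vector and is uniform. Each term of (3) has mean $1/M^\circ$, so $\mathbb E[K]=\frac{N-2}{2(n-1)}\mathbb E[d(s,t)]$. Replacing $(n,N)$ by $(n+1,N+1)$ gives the claim.

**(b)** Now the unmerged weights are uniform, so $\omega$ has density $(n-1)\alpha_*$ relative to the uniform law. Let $k=\deg s+\deg t$. Under the uniform law, given that $T_e$ is feasible, $\alpha_*$ is a sum of at most $k(T)$ flows, each of mean $1/(N-2)$. The corresponding term of (3) therefore has mean at most $k(T)/M$. Hence
$$\mathbb E[K]\le\tfrac12\,\mathbb E[k\,d(s,t)].$$

Proposition 2.1 gives $\mathbb E[\alpha_*\mid T_{ot}]=k/(N-1)$. For integers $p\ge1$, we also have $\mathbb E[\alpha_*^p]=\prod_{r=0}^{p-1}\frac{2+r}{n+r}$. Jensen's inequality yields
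$$\|k\|_p\le(p+1)N/n. \tag{4}$$
Since $1\le d(s,t)\le N$, Hölder's inequality gives $\mathbb E[k\,d(s,t)]\le\|k\|_p\,N^{1/p}\,\mathbb E[d(s,t)]$. Take $p=\lceil\ln N\rceil$. □

*Proof of Corollary 3.6.* Repeatedly remove the last node of the larger side, giving its weight to a uniformly chosen other node on that side, until one source and one sink remain. Each step preserves uniformity, because the densities $(n-1)\alpha_s$ average to $1$ over the $n-1$ possible recipients $s$. The ratio between the two sides stays bounded.

Undo the removals in reverse order. Each is undone by attaching a leaf and performing a partial sweep. Its pair of nodes is independent of the instance before that removal, so the bound on $\mathbb E[K]$ in part (b) applies. Sum Theorem 3.5 over the $N-2$ steps. □

## D PROOFS OF LEMMAS 3.2 AND 3.3

We integrate over potentials with one coordinate fixed. For any tree on $V$, the map from $h$ to the potential differences along its edges has determinant $\pm1$.

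*Proof of Lemma 3.2.* A tree $T$ is dual feasible with potentials $h$ exactly when $c_e=\nabla_eh$ on $T$ and $c_e\ge\nabla_eh$ elsewhere. Independently, it is primal feasible with probability $1/M$. The joint density of $(T_{ot},h)$ is therefore
$$p(T,h)=\frac1M\prod_{e\in T}f_e(\nabla_eh)\prod_{e\notin T}S_e(\nabla_eh)=\frac1M\prod_{e\in T}\lambda_e\prod_{\text{all }e}S_e(\nabla_eh). \tag{5}$$
The last product does not depend on $T$. □

*Proof of Lemma 3.3.* **Resistance.** Let $\mathcal F$ be the set of spanning forests with two components, one containing $s$ and the other $t$. Kirchhoff's formula states that
$$R_{st}=\sum_{F\in\mathcal F}\prod_{e\in F}\lambda_e\ \Big/\ \sum_T\prod_{e\in T}\lambda_e.$$
Its denominator cancels against the density of $h$ obtained from (5). The left side of (2) thus equals
$$\frac1M\sum_{F\in\mathcal F}\int_{|h_s-h_t|\le D}\ \prod_{e\in F}f_e(\nabla_eh)\prod_{e\notin F}S_e(\nabla_eh)\,dh.$$

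Adding the edge $st$ to $F$ gives a tree. We may therefore use $y=h_s-h_t$ and $(\nabla_eh)_{e\in F}$ as coordinates. Call $F$ *feasible at $y$* if the potentials determined by $h_s-h_t=y$ and by $\nabla_eh=c_e$ on $F$ have nonnegative reduced costs. The expression becomes
$$\frac1M\int_{-D}^{D}\mathbb E\,\#\{F\in\mathcal F: F\text{ is feasible at }y\}\,dy.$$

Fix $y$, and merge $s$ and $t$ into one source with costs $\min\{c_{sj}-y,\ c_{tj}\}$. Almost surely the merged matrix is generic and none of these minima is tied. Merging maps the forests feasible at $y$ bijectively onto its dual feasible trees. The inverse assigns each edge at the merged source to whichever of $s,t$ attains the minimum.

By Proposition 2.1, the count is exactly $M^\circ$. The expression equals $2DM^\circ/M$, which proves (2).

**Total conductance.** Let $H$ be the standard normal density divided by its upper tail. Then $\lambda_e=\sigma^{-1}H(z_e)$, where $z_e=(\nabla_eh-\bar c_e)/\sigma$. The standard bounds $z^+<H(z)\le1+z^+$ imply
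$$0<(\ln H)'(z)=H(z)-z\le1+|z|. \tag{6}$$

Adding $\tau$ to all source potentials does not change $\sum_T\int p(T,h)\,dh$. Differentiate at $\tau=0$, which is justified by the Gaussian decay in (5). Since $(\ln S_e)'(\nabla_eh)=-\lambda_e$, we obtain
$$\mathbb E\sum_e\lambda_e=\frac1\sigma\,\mathbb E\sum_{e\in T_{ot}}(\ln H)'(z_e).$$
On tree edges, $z_e=Z_e$. By (6), the right side is at most $N(1+\mathbb E\max_e|Z_e|)/\sigma=O(N\sqrt{\log N}/\sigma)$. Finally, $\pi(V)=2\sum_e\lambda_e$. □

## E PROOF OF LEMMA 3.4

*Proof.* The network random walk steps from $u$ to $v$ with probability $\lambda_{uv}/\pi_u$. We use the theorem of Wilson (1996). Start from any root, process the nodes in any order, and attach each by the loop erasure of an independent walk stopped at the current tree. The result is the random spanning tree.

Let $\eta$ be the tree path from $t$ to $s$. Let $\gamma$ range over simple paths that start at $t$ and have at least one edge, and write $v(\gamma)$ for the last node. Define:

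- $\mu(\gamma)$, the probability that the tree contains $\gamma$;
- $X_s(\gamma)$, the probability that the walk from $s$ first meets $\gamma$ at $v(\gamma)$.

Apply Wilson's theorem with root $t$, processing first $v(\gamma)$ and then $s$. Together with the uniqueness of tree paths, this gives
$$\Pr[\eta\text{ begins with }\gamma]=\mu(\gamma)X_s(\gamma),\qquad\sum_{\gamma:\,v(\gamma)=v}\mu(\gamma)=1\quad(v\ne t). \tag{7}$$

Let $g_\gamma$ be the inverse of the Laplacian with the rows and columns of $\gamma$ removed, extended by zero. Let $\gamma^-$ be $\gamma$ without its last node $v$. Then $X_s(\gamma)=g_{\gamma^-}(s,v)/g_{\gamma^-}(v,v)$ and $g_{\gamma^-}(v,v)\ge1/\pi_v$. The Schur complement formula yields
$$g_{\gamma^-}(s,s)-g_\gamma(s,s)=\frac{g_{\gamma^-}(s,v)^2}{g_{\gamma^-}(v,v)}\ge\frac{X_s(\gamma)^2}{\pi_v}.$$

Sum this over the initial segments of $\eta$. The left side telescopes to $g_{\{t\}}(s,s)=R_{st}$. Taking expectations with (7), we get
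$$\sum_\gamma\mu(\gamma)\,\frac{X_s(\gamma)^3}{\pi_{v(\gamma)}}\le R_{st}.$$
By (7) and Hölder's inequality, the expected length of $\eta$ is
$$\sum_\gamma\mu X_s\le\Big(\sum_\gamma\frac{\mu X_s^3}{\pi_{v(\gamma)}}\Big)^{1/3}\Big(\sum_\gamma\mu\,\pi_{v(\gamma)}\Big)^{1/3}\Big(\sum_\gamma\mu\Big)^{1/3}\le\big(R_{st}\,\pi(V)\,N\big)^{1/3}.\qquad\square$$

## F PROOF OF THEOREM 4.1

*Proof.* We use the notation of Section E and the event $\mathcal G$ from Theorem 3.5. Put $x_e=\nabla_eh-\bar c_e$, so that $|x_e|\le14$ on $\mathcal G$. By (6), $\ln\lambda_e$ is a $(16/\sigma^2)$-Lipschitz function of $x_e$ on $[-15,15]$.

Let $\epsilon=\sigma^2/32$. Given $h\in\mathcal G$, classify the sinks by the cell containing $(b_j,h_{b_j})$ in a grid of side $\epsilon$. There are $\kappa=O(\sigma^{-2q-2})$ classes, and
$$\lambda_{av}\le3\lambda_{au}\quad\text{for every source }a\text{ and all sinks }u,v\text{ in one class}. \tag{8}$$

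**(a)** Condition on $h\in\mathcal G$ and fix a class $U$. If $s\notin\gamma$, the walk from $s$ first meets $\gamma$ at $u$ with probability $\sum_{x\notin\gamma}g_\gamma(s,x)\lambda_{xu}$. These probabilities sum to one. When $v(\gamma)\in U$, (8) therefore gives $X_s(\gamma)\le3/|\gamma\cap U|$.

Let $J_U$ count the interior nodes of $\eta$ in $U$. Summing $|\gamma\cap U|$ over the initial segments that end at these nodes gives at least $J_U^2/2$. By (7), $\mathbb E[J_U^2\mid h]\le6|U|$. Since $d(s,t)\le2+2\sum_UJ_U$, the Cauchy–Schwarz inequality gives
$$\mathbb E[d(s,t)\mid h]\le2+2\sqrt{6\kappa m}.$$
The complement of $\mathcal G$ contributes at most $N^{-5}$, which proves (a).

**(b)** We may assume that $N$ is large. We first bound the node conductances from both sides.

*From below.* For distinct sinks $v,v'$, we have $1/\pi_v\le R_{vv'}$. Thus (2) gives $\mathbb E[\mathbf 1_{\mathcal G}/\pi_v]\le26$. By Markov's inequality, $\mathbf 1_{\mathcal G}\sum_{v\in\mathcal B}1/\pi_v\le104m$ with probability at least $3/4$. When this and $\mathcal G$ both hold, at least half of the sinks have $\pi_v\ge1/208$.

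*From above.* Fix any node $v$. For $h\in\mathcal G$, shift $h_v$ so that every incident $x_e$ decreases by $\epsilon$. Throughout the shift, each incident $\ln\lambda_e$ falls by at most $1/2$. Consequently each incident $\ln S_e$ rises by at least $\epsilon\lambda_e/2$. The shifted density (5) integrates to at most one, so
$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp\big((\epsilon\pi_v-\deg v)/2\big)\big]\le1.$$
Hence $\Pr[\mathcal G\text{ and }\epsilon\pi_v>\deg v+4\ln N]\le N^{-2}$. By (4) with $p=\lceil2\ln N\rceil$ and Markov's inequality, $\deg v=O(\log N)$ except with probability $N^{-2}$.

A union bound now shows that, with probability at least $1/2$, we have $h\in\mathcal G$, half of the sinks have $\pi_v\ge1/208$, and
$$\pi_{\max}:=\max_v\pi_v=O(\sigma^{-2}\log N)=O(\sigma^{-4}).$$
Condition on such an $h$. Some class contains a set $U$ of $\Omega(m/\kappa)$ sinks, all different from $t$ and all with $\pi_v\ge1/208$.

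*Return times.* Let $\gamma$ have $|\gamma|$ edges and end at $v\in U$. Let $\tau\ge1$ be the first time at which the walk from $v$ returns to $\gamma$. By (8), $\pi_x\ge|U|\lambda_{xv}/3$ for every source $x$. After one step, the walk is therefore at any given node $x$ with probability at most $3\pi_x/(|U|\pi_v)$. Since $\pi$ is stationary, this bound persists at all later times. Thus, for every $\ell\ge1$,
$$\Pr[\tau=\ell]\le\theta:=\frac{6|\gamma|\pi_{\max}}{|U|\pi_v},\qquad\text{so}\qquad\mathbb E[\tau]\ge\sum_{\ell\ge0}(1-\ell\theta)^+\ge\frac1{2\theta}.$$

The walk from $v$ is at a sink exactly at even times. Reversing trajectories gives
$$\sum_{s\in\mathcal B}\pi_sX_s(\gamma)=\pi_v\sum_{\ell\text{ even}}\Pr[\tau>\ell]\ge\frac{\pi_v\,\mathbb E[\tau]}2.$$
Hence $\sum_{s\in\mathcal B}X_s(\gamma)\ge c|U|/(|\gamma|\pi_{\max}^2)$ for an absolute constant $c>0$.

*Distances.* Put $\Sigma=\sum_{s\in\mathcal B}\mathbb E[d(s,t)\mid h]$. By (7) and Jensen's inequality,
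$$\Sigma=\sum_\gamma\mu(\gamma)\sum_{s\in\mathcal B}X_s(\gamma)\ \ge\ \frac{c|U|}{\pi_{\max}^2}\sum_{v\in U}\mathbb E\Big[\frac1{d(v,t)}\,\Big|\,h\Big]\ \ge\ \frac{c|U|^3}{\pi_{\max}^2\,\Sigma}.$$
Therefore $\Sigma=\Omega(|U|^{3/2}/\pi_{\max})=\Omega(m^{3/2}\sigma^{3q+7})$. Averaging over $h$ proves (b). □

## G PROOF OF PROPOSITION 4.2

*Proof.* **(a)** Take generic points in $[0,1]$ with squared distances as costs, indexed from left to right. The optimal plan is the monotone one. Its tree is determined by the way the partial sums of $\boldsymbol\alpha$ and $\boldsymbol\beta$ interleave.

Move $a_1$ to the right of all other sources. During the sweep there are $n+1$ sources, and each of their $n$ proper partial sums decreases by $\alpha_1$. An iteration occurs whenever one of them crosses a proper partial sum of $\boldsymbol\beta$. The latter are the order statistics of $m-1$ independent uniform points in $[0,1]$. The expected count is $n(m-1)\,\mathbb E[\alpha_1]=m-1$.

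**(b)** Let $m=n$, with $\bar c_{ii}=0$ and $\bar c_{ij}=1$ for $i\ne j$. Set $\beta_j=1/n$, $\alpha_1=2/n-1/n^2$, and $\alpha_i=1/n-1/n^2$ for $i\ge2$. With probability at least $1-N^{-6}$, every cost is perturbed by at most $1/5$.

Consider the tree formed by the edges $(a_i,b_i)$ and all edges at $a_1$. Its flows are positive. Each remaining edge has reduced cost
$$c_{ij}-c_{1j}+c_{1i}-c_{ii}\ge1-\tfrac45>0,$$
so this is the unique optimal tree.

Transferring weight $1/n$ from $a_1$ to $a_2$ exchanges their roles. The new optimal tree contains the $n-1$ edges $(a_2,b_j)$ with $j\ne2$, none of which was in the old tree. Each iteration inserts only one edge. □
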